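# Causal Rate Allocation for Time Sensitive Flows: The Price of Causality, Lower Bounds, and Order-Optimal Algorithms

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Optimal rates for real-time and streaming flows depend on traffic that has not yet arrived. Chiang, Zhang, and Hande identified this noncausality as a bottleneck in network utility maximization for inelastic flows. This paper determines how much extra capacity makes up for not knowing the future. The model is a fluid network with fixed routes and arbitrary arrivals, in which each demand declares its size and deadline on arrival. The price of causality is the factor by which capacities must be multiplied so that a causal algorithm meets every deadline whenever a noncausal one can.**

**First, for routes of at most $H$ links, we show that the price lies between $\lfloor\log_2H\rfloor+1$ and $2\ln H+O(\log\log H)$. The upper bound is attained by a distributed algorithm with no iterations, and is independent of the network size and the time horizon. The lower bound holds on trees, even if routers have unlimited buffers. Second, for networks with $L$ links, we show that the price is $\Theta(\log L/\log\log L)$, attained by a centralized price-based algorithm. Finally, we let each flow choose from a finite menu of rate trajectories with arbitrary nonnegative utilities. With a capacity factor $O(\log(2H/\epsilon))$, one price quotation per flow secures $(1-\epsilon)^2$ of the noncausal optimum, provided flows tolerate losing a fraction $\epsilon$ of their data.**

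**Keywords:** Inelastic flows, Network utility maximization, Deadlines, Online algorithms, Capacity provisioning, Network control by pricing.

## I. Introduction and Review

### A. Overview

In the framework of Kelly, Maulloo, and Tan [18], link prices steer elastic flows to an optimal equilibrium, and the route taken to that equilibrium matters little. Chiang, Zhang, and Hande [5] extended the framework to real-time and streaming flows, for which the whole rate trajectory matters. They decomposed the resulting problem using one price per time slot, and observed that the decomposition cannot be run as a protocol. Each price needs many iterations within its slot, which is the *time-scale* difficulty. Each price also depends on later slots, which is the *causality* difficulty.

The usual alternative to precise control is spare capacity [4]. This suggests a question: how much spare capacity lets a causal algorithm give time sensitive flows everything that a noncausal one can? On a single link the answer is none. We show that on a network the required factor is unbounded, but is governed by route length and grows only logarithmically with it.

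Section II determines this factor as a function of route length, to within an asymptotic ratio of $2\ln2<1.39$. Section III determines its order as a function of the number of links, which turns out to be different. Both sections concern traffic that can be carried in full. Section IV treats overload, where admission and playback decisions must also be made causally. Proofs of the theorems are in the appendices.

### B. Traffic model

There are $L$ links with capacities $c_l>0$. An *instance* is a finite set of *demands*. Demand $j$ has a nonempty set of links $L(j)$ as its route, a size $p_j>0$, and a window $I_j=[r_j,d_j)$. An allocation assigns rates $x_j(t)\ge0$ that vanish outside $I_j$. It *serves the instance with factor $\kappa$* if

$$\int_{I_j}x_j(t)\,dt=p_j\quad\forall j,\qquad \sum_{j:\,l\in L(j)}x_j(t)\le\kappa c_l\quad\forall l,t. \tag{1}$$

An instance is *feasible* if it can be served with factor 1. An algorithm is *causal* if its rates at time $t$ depend only on the network and the demands with $r_j\le t$.

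This model covers the real-time and streaming flows of [5] once admissions and playback start times are fixed.

- A real-time flow is one demand per slot.
- A streaming flow must keep its cumulative volume between two staircases, set by playback and by the receiver buffer. Cutting the file at the step heights gives demands. Each is released when it fits in the buffer and is due when it is played.

Conversely, a demand is a clip that is played in one slot. When all windows have integer endpoints, averaging rates over each slot preserves both (1) and causality.

Every feasible instance satisfies the *link-by-link condition*

$$\sum_{j:\,l\in L(j),\ I_j\subseteq J}p_j\le c_l|J|\quad\text{for every link } l \text{ and interval } J. \tag{2}$$

**Fact 1** ([8], [13]). On a single link, (2) is equivalent to feasibility, and earliest-deadline-first serves every feasible instance with factor 1.

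Let $\kappa_{\rm hop}(H)$ be the infimum of the factors $\kappa$ such that, on every network, some causal algorithm serves with factor $\kappa$ all feasible instances whose routes have at most $H$ links. Define $\kappa_{\rm link}(L)$ likewise for networks with at most $L$ links and unrestricted routes. We call these quantities the *price of causality*.

### C. Earlier work

Comparing a faster online algorithm with a slower offline one is the resource augmentation method of [17], [21]. Two bounds for our problem follow from classical results. Merging all links into one and applying Fact 1 gives the factor $L$. For a horizon of $T$ slots, exponential-cost load balancing [1] on link-slot pairs gives $O(\log(LT))$.

Work on multihop packet networks with deadlines has concentrated on the fraction of traffic delivered. Competitive ratios without extra capacity appear in [11], [20], and stochastic arrivals are treated in [22]. Closest to our question is the work of Deng, Zhao, and Hou [7]. In a model that also allows route choice, they show that a factor of order $\log H+\log(1/\epsilon)$ delivers all but a fraction $\epsilon$ of the offline optimum. This bound diverges when every deadline must be met.

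Polytope scheduling [14] has the same rate constraints as (1). For total weighted delay, Jäger, Lindermayr, and Zondervan [15] recently showed that a factor $O(\log H)$ gives a constant competitive ratio, and that $\Omega(\sqrt{\log L})$ is needed. Their objective is an aggregate and does not protect individual deadlines.

For meeting all deadlines on fixed routes, we know of no earlier upper bound that is both independent of the horizon and sublinear in $L$, and no earlier tight bound in either $H$ or $L$.

## II. Bounded Route Length: Distributed Algorithm and Lower Bound

### A. Does a network need knowledge of the future?

Fact 1 already fails for routes of two links.

**Example 1.** Link 0 feeds links 1 and 2, and all three have unit capacity. Two unit demands have routes $\{0,1\}$ and $\{0,2\}$ and window $[0,2)$. At time 1, a unit demand with window $[1,2)$ arrives on either link 1 or link 2.

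Both instances are feasible: send first the demand that shares a link with the late arrival. A causal algorithm with factor $\kappa$ gives one of the two early demands at most $\kappa/2$ by time 1. If the late demand arrives on that route, we need $2-\kappa/2\le\kappa$, so $\kappa\ge4/3$.

The issue is how far such errors can accumulate over many hops and many time scales.

### B. A distributed algorithm

**Algorithm 1: Paced transmission with priority to short windows.** Fix $\eta\in(0,1)$ and let $K=2\ln(5H/\eta)$. Order the demands by increasing window length, breaking ties by order of arrival. Write $i\preceq j$ if $i=j$ or $i$ precedes $j$. Link $l$ computes

$$y_{l,j}(t)=\frac1{c_l}\sum_{i\preceq j:\ l\in L(i),\ t\in I_i}\frac{p_i}{|I_i|},$$

and *pauses* demand $j$ whenever $y_{l,j}(t)>K$. An unfinished demand transmits at rate $p_j/((1-\eta)|I_j|)$ whenever no link on its route pauses it.

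Each link needs only the sizes and windows of its own demands. It returns a binary signal to each source, and there is no inner iteration.

**Theorem 1.** If all routes have at most $H$ links and (2) holds, Algorithm 1 serves the instance with factor $2\ln(5H/\eta)/(1-\eta)$. Taking $\eta=1/(2+\ln H)$ gives

$$\kappa_{\rm hop}(H)\le2\ln H+O(\log\log H)\qquad(H\to\infty).$$

The proof is in Appendix A. The pacing is the average-rate rule of [23], and the order is the deadline-monotonic order of [19]. The analysis rests on an exponential tail estimate of John–Nirenberg type [16].

Theorem 1 assumes only (2). Admission can therefore be tested separately at each link, and any traffic that passes these local tests is carried end to end. There is also a consequence for transfers that have no deadlines, in the spirit of the emulation theorem for switches in [6].

**Corollary 1.** Let routes have at most $H$ links. Let each link simulate any causal single-link scheduler at its nominal capacity, as though it were the only link. Let $F_j$ be the largest simulated delay of transfer $j$ along its route, assumed finite. With twice the factor of Theorem 1, a causal algorithm completes every transfer $j$ within time $2F_j$ of its arrival.

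*Proof:* The value $F_j$ is known at time $r_j+F_j$. At that time, issue a demand with window $[r_j+F_j,r_j+2F_j)$. If this window lies in $[a,a+h]$, the simulations served $j$ within $[a-h,a+h]$. Hence (2) holds with capacities $2c_l$, and Theorem 1 applies. ■

### C. A lower bound of the same order

Central coordination can improve on Algorithm 1 by an asymptotic ratio of at most $2\ln2$.

**Theorem 2.** For every $H\ge1$,

$$\kappa_{\rm hop}(H)\ge\lfloor\log_2H\rfloor+1.$$

The bound holds on trees with routes directed away from the root. It remains valid if the causal algorithm may store unlimited data at intermediate nodes.

The proof is in Appendix B. The arrivals follow a hidden path down the tree, revealing one link per slot. A noncausal allocation sends each demand at the end of its window that is farther from the moment when its route leaves this path. A causal algorithm cannot tell which end that is. Gradually revealing a hidden target is a familiar device in online lower bounds [3]. The new point is that demands of all $\lfloor\log_2H\rfloor+1$ window lengths can be hidden in essentially one unit of offline capacity.

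Condition (2) is also necessary for fluid store-and-forward schedules. Both bounds therefore apply to that model as well.

## III. Bounded Network Size: Lower Bound and Price-Based Algorithm

### A. How many links does the worst case require?

The trees in Theorem 2 have exponentially many links in $H$. In terms of $L$, Section II thus leaves a gap between $\log\log L$ and $\log L$. Neither end is the right order.

**Theorem 3.** As $L\to\infty$,

$$\kappa_{\rm link}(L)=\Theta\!\left(\frac{\log L}{\log\log L}\right).$$

The lower bound is proved in Appendix C. Its routes are general sets of links. They become paths if the links are arranged in a chain and each is given a bypass of ample capacity, which only doubles $L$.

### B. An order-optimal algorithm

The upper bound uses two layers. A main layer serves the demands that would be most expensive to leave behind. A fallback layer carries the rest by paced transmission, and its prices measure that expense.

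The parameters are a small absolute constant $\gamma\in(0,1)$, a threshold $K$, and, for $L\ge3$,

$$R=(\ln L)^{1/4},\qquad\sigma=R^2/\gamma,\qquad\beta=\gamma\ln R/138.$$

An *epoch* is a pair $E=(t_E,h_E)$. Its *scale* $h_E$ is $2^k$ for some integer $k$, and its *time* $t_E$ is an odd multiple of $h_E$. Distinct epochs have distinct times. At each scale, demand $j$ belongs to the unique epoch with

$$4h_E\le d_j-t_E<6h_E.$$

Let $E_1,E_2,\ldots$ be its epochs at or after $r_j$, in time order. Their scales halve at each step.

Each epoch produces price increments $\Delta_l(E)\ge0$, defined below, with sum $\Delta(E)$ over the links. Set

$$\lambda_l(t,h)=1+\sum_{E:\ t_E\le t,\ h_E\ge h}\left(\Delta_l(E)+\frac{\Delta(E)}L\right)e^{-(t-t_E)/h_E}. \tag{3}$$

The price for epoch $E$ is fixed in advance as $\lambda_l(E)=\lambda_l(t_E-8h_E,h_E)$. For demand $j$, define

$$w_{j,i}=\sum_{l\in L(j)}\frac{\lambda_l(E_i)}{c_l},\qquad\pi_j=w_{j,1},\qquad W_{j,i}=\min\Big\{R\pi_j,\ \max_{i'\le i}w_{j,i'}\Big\}.$$

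**Algorithm 2: Weighted service with priced fallback.** On release, demand $j$ receives a credit $\pi_j$. It is *waiting* until one of Steps 1–3 removes it. Steps 2–4 are executed at each epoch $E$, after any simultaneous arrivals, on the waiting demands that belong to $E$.

1) *Main layer.* At every time, choose rates for the waiting demands to maximize $\sum_j\pi_jx_j$ under capacities $\sigma c_l$. Remove $j$ once this layer has carried $p_j$.

2) *Eviction.* Take the links in turn. While the waiting demands of $E$ through $l$ have total size $\sum p_j>12c_lh_E$, lower their credits at a common speed. A demand whose credit reaches zero is *evicted*: it books the fraction $f_j=1$ of its size and is removed.

3) *Hedging.* Each remaining demand, for which $E=E_i$, books the fraction $f_j=\ln(W_{j,i+1}/W_{j,i})/\ln R$. If $W_{j,i+1}=R\pi_j$, its booked fractions now sum to 1, and it is removed.

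4) *Price update.* Set
$$z_l(E)=\frac1{c_lh_E}\sum_{j:\,l\in L(j)}p_jf_j,\qquad\Delta_l(E)=\lambda_l(E)\left(e^{\beta z_l(E)}-1\right),$$
where the sum is over the bookings at $E$.

5) *Fallback layer.* Let $D_E=[t_E+2h_E,t_E+4h_E)$. Let $Y_l(t,h)$ be the sum of $z_l(E)$ over epochs with $h_E\le h$ and $t\in D_E$. A booking made at $E$ is sent at rate $p_jf_j/h_E$ at those times $t\in D_E$ for which $\max_lY_l(t,h_E)\le K$.

Once the two layers together have delivered $p_j$, any further rate assigned to $j$ is left unused, while the bookkeeping continues.

Appendix D shows that a suitable $K=O(\log L/\log\log L)$ serves every feasible instance with factor $\sigma+K$. Booking uniformly in the logarithm of the price is borrowed from one-way trading [9]. The term $\Delta(E)/L$ in (3) is the fixed-share device of [12].

## IV. General Utilities: Causal Admission Control by Pricing

### A. Formulation

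We now drop feasibility. On arrival, flow $s$ presents a route of at most $H$ links and a finite menu of rate trajectories. Each trajectory $x_s(\cdot)$ vanishes before the arrival, has finite positive volume, and satisfies $x_s(t)\le\min_{l\in L(s)}c_l$. Each has an arbitrary utility $U_s(x_s)\ge0$, and rejection has utility zero.

A menu can list playback start times, quality levels, or transmission schedules. Neither concavity nor additivity over time is assumed. Let $U^*$ be the largest total utility of a noncausal selection of at most one trajectory per flow that respects the capacities $c_l$.

An admitted flow is *$\epsilon$-served* if it follows its chosen trajectory except for interruptions that remove at most a fraction $\epsilon$ of its volume.

### B. Algorithm and guarantee

For $\epsilon\in(0,1)$, define $\phi$ and $y_0$ by

$$\phi(0)=0,\qquad\phi'(y)=\min\Big\{\frac{\epsilon}{2H}e^{y/2},\ \epsilon^{-2}\Big\},\qquad y_0=2\ln\frac{2H}{\epsilon^3}.$$

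The *density* of a trajectory is its utility divided by its volume. Let $c_ly_l(t,\theta)$ be the total nominal rate on link $l$ at time $t$ of admitted flows with density at least $\theta$. Put

$$\Phi=\sum_lc_l\int\!\!\int_0^\infty\phi(y_l(t,\theta))\,d\theta\,dt.$$

**Algorithm 3: Admission by one price quotation.** The charge for a trajectory is the increase in $\Phi$ that admitting it would cause, which is a sum of local link charges. An arriving flow takes the trajectory with the largest utility minus charge if that difference is positive, and is rejected otherwise.

Each link orders its admitted flows by decreasing density, with ties broken by arrival. It interrupts a flow whenever the nominal rates of that flow and its predecessors total more than $(y_0+1)c_l$.

**Theorem 4.** Algorithm 3 is causal and uses capacity factor $1+2\ln(2H/\epsilon^3)$. Its $\epsilon$-served flows have total utility at least $(1-\epsilon)^2U^*$.

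The proof is in Appendix E. The method combines the exponential admission prices of [2] with the accounting by value level used for free disposal in [10]. The guarantee in [2] allows no interruptions, and depends on the maximum duration and the range of utilities. Allowing small interruptions removes both dependences. We do not claim that the factor in Theorem 4 is optimal.

## V. Concluding Remarks

The causality bottleneck of [5] has been measured in units of capacity, for fluid traffic on fixed routes:

- To meet all deadlines of every feasible instance, a factor $\Theta(\log H)$ is necessary and sufficient. A distributed algorithm attains it without price iterations.
- In terms of network size, the corresponding factor is $\Theta(\log L/\log\log L)$.
- In overload, a logarithmic factor suffices to approach the optimal utility over finite menus, if small losses are tolerated.

The leading constant of $\kappa_{\rm hop}(H)/\ln H$ remains open between $1/\ln2$ and $2$. So do the joint dependence on $H$ and $L$, and the existence of a distributed algorithm attaining Theorem 3.

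## Appendix A: Proof of Theorem 1

*Proof:* Among the demands transmitting over link $l$ at time $t$, let $j$ be last in the order. Since $y_{l,j}(t)\le K$, the load is at most $Kc_l/(1-\eta)$. It remains to check the deadlines.

Fix $j$ and $l\in L(j)$. Let $A\subseteq I_j$ be the set of times at which $l$ pauses $j$, and suppose $|A|>0$. For $0<\alpha<1$, consider the demands $i\preceq j$ through $l$ with $|A\cap I_i|>\alpha|I_i|$. Let $O_\alpha$ be the union of their windows. We use three facts.

- These windows meet $I_j$ and are no longer than it, so $|O_\alpha|\le3|I_j|$.
- A minimal subfamily with the same union covers each point at most twice, so $|O_\alpha|\le2|A|/\alpha$.
- By (2), applied to each component of $O_\alpha$, these demands have total size at most $c_l|O_\alpha|$.

Therefore

$$\begin{aligned}K|A|\le\int_Ay_{l,j}(t)\,dt&=\frac1{c_l}\sum_{i\preceq j:\,l\in L(i)}p_i\frac{|A\cap I_i|}{|I_i|}\\&\le\int_0^1\min\Big\{3|I_j|,\frac{2|A|}\alpha\Big\}\,d\alpha=2|A|\Big(1+\ln\frac{3|I_j|}{2|A|}\Big).\end{aligned}$$

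Rearranging gives $|A|\le\frac{3e}2e^{-K/2}|I_j|\le\eta|I_j|/H$.

Summing over the route, $j$ is paused for at most $\eta|I_j|$. The remaining time suffices to send $p_j$. ■

## Appendix B: Proof of Theorem 2

*Proof:* Let $q=\lfloor\log_2H\rfloor$, $m\ge2$, and $N\ge H$. Take the complete $m$-ary tree of depth $N$. Give each of the $m^t$ links at depth $t$ the capacity $m^{-t}m/(m-1)$. Slot $t$ is the interval $[t-1,t)$.

Consider every downward path $P$ whose number of links is one of $1,2,4,\ldots,2^q$. If its links have depths $r,\ldots,d$, associate with it a demand with route $P$, size $m^{-d}$, and window consisting of slots $r,\ldots,d$. Call $(r,d)$ its *type*. The paths of one type have total size 1. Those of one type through a given link of depth $t$ have total size at most $m^{-t}$.

There is one instance for each root-to-leaf path, called its *spine*. The instance consists of the demands whose first link lies on the spine.

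*Every instance is feasible.* For a demand of type $(r,d)$, let $u\in[r,d]$ be the depth of its last link on the spine. Send it entirely in slot $r$ or slot $d$, whichever is farther from $u$.

The value $u$ and the chosen slot $\tau$ determine the type. A path of one link has $\tau=u$. For a path of $2^i$ links with $i\ge1$, the difference $d-r$ is odd, so there is no tie and $2^{i-1}\le|\tau-u|<2^i$. Thus $|\tau-u|$ determines $i$, and the sign of $\tau-u$ says which endpoint $\tau$ is.

All demands through a link off the spine have the same $u$. In any slot they have one type, so the load on such a link of depth $t$ is at most $m^{-t}$.

The demands through the spine link of depth $t$ have $u\ge t$. Those with a given $u$ all cross the spine link of depth $u$, and so contribute at most $m^{-u}$ in any slot. The total is at most $m^{-t}m/(m-1)$.

*A causal algorithm needs a large factor.* Suppose one serves all these instances with factor $\kappa$. Let $e$ be a link of depth $t$. All instances whose spine contains $e$ have the same arrivals before the end of slot $t$, and they contain every demand $P$ through $e$. Let $a(P,e)$ be the volume of $P$ that crosses $e$ during slot $t$ in these instances. Then

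$$\sum_{P\ni e}a(P,e)\le\kappa c_e. \tag{4}$$

Fix $P=(e_r,\ldots,e_d)$ and an instance whose spine contains $P$. Let $V_t$ be the volume of $P$ that has crossed $e_t$ by the end of slot $t$, with $V_{r-1}=0$. Data that crossed $e_t$ before slot $t$ had also crossed $e_{t-1}$ by then, and nothing is sent before slot $r$. Hence $V_t\le V_{t-1}+a(P,e_t)$, with or without storage at nodes. Meeting the deadline gives

$$m^{-d}=V_d\le\sum_{e\in P}a(P,e). \tag{5}$$

Now sum (5) over all paths and (4) over all links. There are at least $(q+1)(N-H+1)$ types, so

$$(q+1)(N-H+1)\le\kappa N\frac m{m-1}.$$

Letting $m,N\to\infty$ proves the theorem. ■

## Appendix C: Proof of the Lower Bound in Theorem 3

*Proof:* Fix $m\ge2$. We construct networks $G_k$, each with an indexed family of $m^k$ link sets called *ports*, such that a link of capacity $c$ lies in exactly $c$ ports.

The network $G_0$ has one unit link, which is its only port. The network $G_{k+1}$ consists of copies $C_b$ and $B_{a,b}$ of $G_k$, for $a,b\in\mathbb Z_m$, with the capacities in each $C_b$ multiplied by $m$. For each $a$ and each port $\Pi$ of $G_k$, its port $(a,\Pi)$ is the union, over all $b$, of the copies of $\Pi$ in $C_b$ and $B_{a,b}$. The stated property is preserved, and $G_k$ has $(m+m^2)^k$ links.

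*Random instances.* The instance on $G_0$ is a unit demand with window $[0,1)$. The instance on $G_{k+1}$ occupies $[0,2^{k+1})$ and has three parts.

- For each $(a,b,\Pi)$ there is a *top* demand of size $2^k$, whose window is the whole interval. Its route is the union of the copies of $\Pi$ in $C_b$ and $B_{a,b}$.
- In the first half, each $C_b$ carries an independent instance for $G_k$, with sizes multiplied by $m$.
- An independent uniform $\xi\in\mathbb Z_m$ is drawn. In the second half, each $B_{a,a+\xi}$ carries an independent instance for $G_k$.

*Noncausal factor.* Every realization on $G_k$ can be served with factor $1+k/m$. For the inductive step, send the top demands with $b=a+\xi$ at rate 1 in the first half. They use a fraction $1/m$ of each link in $C_b$, and at most the full capacity of the otherwise idle $B$ copies. Send the other top demands at rate 1 in the second half. They use only copies that are otherwise idle then, and stay within capacity.

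*Causal factor.* We define random prices $\nu_l(t)\ge0$ under which every port has total price 1 at all times. On $G_0$ the price is 1. On $G_{k+1}$, in the first half, use the recursive prices divided by $m$ in each $C_b$. In the second half, use the recursive prices in each $B_{a,a+\xi}$. All other prices are zero. Summing over ports gives $\sum_lc_l\nu_l(t)=m^k$ on $G_k$.

Charge each demand its route price per unit sent. Let $Q_k$ be the infimum of the expected total charge over causal allocations that meet all deadlines. Here we impose no capacity limit and allow independent auxiliary randomness. Clearly $Q_0=1$.

A top demand of $G_{k+1}$ has route price $1/m$ in the first half. In the second half its price is 1 with probability $1/m$ and 0 otherwise, independently of the volume still unsent. Its expected charge is therefore $2^k/m$. There are $m^{k+2}$ top demands.

Each of the $2m$ subinstances contributes at least $Q_k$. The randomness outside it is auxiliary randomness, and in $C_b$ the scalings of sizes and prices cancel. Hence

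$$Q_{k+1}\ge2^km^{k+1}+2mQ_k,\qquad\text{so}\qquad Q_k\ge(1+k/2)(2m)^k.$$

An allocation with factor $\kappa$ is charged at most $\kappa(2m)^k$. A causal algorithm therefore needs factor at least $1+k/2$.

Finally, take $m=k$ and double all capacities. Every realization is then feasible, the required factor is at least $(k+2)/4$, and there are at most $(k+1)^{2k}$ links. This gives $\kappa_{\rm link}(L)=\Omega(\log L/\log\log L)$. ■

## Appendix D: Proof of the Upper Bound in Theorem 3

Run Algorithm 2 on a feasible instance, and let $x^*$ serve that instance with factor 1. We write $A\lesssim B$ for $A\le CB$, where $C$ is an absolute constant independent of $\gamma$.

### 1) Basic properties

Consecutive epochs $E,E'$ of a demand satisfy $0<t_{E'}-t_E<8h_{E'}$. Hence $w_{j,i+1}$ is known before epoch $E_i$. Applying the same inequality to $E_1$ and the epoch of $j$ just before $r_j$ gives

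$$I_j\subseteq(t_{E_1}-8h_{E_1},\ t_{E_1}+6h_{E_1}). \tag{6}$$

Thus $\pi_j$ is known on release, and the algorithm is causal.

No demand survives Step 2 once $12c_lh_E<p_j$ for a link on its route. Every demand is therefore removed before its deadline, and only finitely many epochs have bookings.

Write $\Lambda(t,h)=\sum_l\lambda_l(t,h)$. By (3), prices are nonincreasing in $h$, and

$$\lambda_l(t,h)\le e^{(t'-t)/h}\lambda_l(t',h)\quad(t\le t'),\qquad\lambda_l(t,h)\ge\frac{\Lambda(t,h)}{2L}. \tag{7}$$

**Lemma 1.** For any $a$ and any $g>0$, the demands through $l$ with $d_j\le a+g$ that have not been removed before time $a$ have total size at most $23c_lg$. This includes demands not yet released.

*Proof:* Choose a scale $h$ with $g<4h\le2g$. The scale-$h$ epoch of such a demand has its time in $(a-6h,a)$, and there are at most three such epochs.

Demands released by that epoch survived Step 2 there, so they total at most $36c_lh$. The others have windows inside $(a-6h,a+4h)$, so by (2) they total at most $10c_lh$. Finally, $46h\le23g$. ■

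In particular, the waiting demands of epoch $E$ through $l$ total at most $138c_lh_E$, so $e^{\beta z_l(E)}\le R$. Apply convexity of the exponential with weights $p_j/(138c_lh_E)$, whose sum is at most 1, and then sum over links. This gives

$$h_E\Delta(E)\le\sum_jp_jw_{j,i}\left(R^{\gamma f_j}-1\right), \tag{8}$$

where the sum is over the bookings at $E$, and $E=E_i$ for demand $j$. Call each summand the *cost* of that booking.

A demand waiting at $E_i$ has $w_{j,i}\le W_{j,i}<R\pi_j$. An eviction therefore costs at most $R^2p_j\pi_j$. Since $v^\gamma-1\le\gamma(v-1)$ for $v\ge1$, a hedging step costs at most

$$\gamma p_j(W_{j,i+1}-W_{j,i}). \tag{9}$$

### 2) Prices are controlled at every time and scale

Fix a time $t^*$ and a scale $h$. Let $\mu_l(t)$ be the expression (3), summed over epochs of all scales with $t_E\le\min\{t,t^*\}$. Define

$$\omega(t)=e^{3(t-t^*)/(2h)},\qquad\Psi=\int_{-\infty}^{t^*+7h}\omega(t)\sum_l\mu_l(t)\,dt,\qquad G=h\Lambda(t^*,h).$$

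**Lemma 2.** If $\gamma$ is a sufficiently small absolute constant, then $\Psi\lesssim R^2G$.

*Proof:* Call an epoch *counted* if $h_E<h$ and $t_E\le t^*$. Let $S=\sum\omega(t_E)h_E\Delta(E)$, summed over counted epochs.

By (7), for $t\le t^*$,

$$\omega(t)\Lambda(t,h)\le e^{(t-t^*)/(2h)}\Lambda(t^*,h). \tag{10}$$

So the constant terms and the epochs of scale at least $h$ contribute $\lesssim G$ to $\Psi$. A counted epoch has $h_E\le h/2$, and hence

$$\int_{t_E}^\infty\omega(t)e^{-(t-t_E)/h_E}\,dt\le4h_E\,\omega(t_E).$$

It follows that

$$\Psi\lesssim G+S. \tag{11}$$

We bound $S$ using (8). Consider only demands released by $t^*$. Call one *short* if its first epoch has scale below $h$, and *long* otherwise. Put $\omega_j=\omega(d_j)$. The weight $\omega$ is within an absolute factor of $\omega_j$ at every epoch of $j$ of scale at most $h$. For a short demand the same holds throughout $I_j$, since $|I_j|\le7h$.

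*Long demands.* By (6) and (7), a long demand satisfies

$$\pi_j\le e^{14}\sum_{l\in L(j)}\lambda_l(t,h)/c_l\qquad(t\in I_j). \tag{12}$$

A long demand that is waiting at one of its counted epochs survived Step 2 at its scale-$h$ epoch $E$. By (12), the long survivors of $E$ have $\sum p_j\pi_j\lesssim h\Lambda(t_E,h)$. Summing over $E$ with (10) gives

$$\sum\omega_jp_j\pi_j\lesssim G \tag{13}$$

over these long demands. Each has total cost at most $2R^2p_j\pi_j$, so together they contribute $\lesssim R^2G$ to $S$.

*Hedging by short demands.* Suppose short demand $j$ performs Step 3 exactly $n\ge0$ times up to $t^*$. Choose $i\le n+1$ to maximize $w_{j,i}$, and set

$$\hat w_j=w_{j,i},\qquad a_j=\max\{r_j,\ t_{E_i}-8h_{E_i}\}.$$

Then $a_j\le t^*$, and $j$ is not removed before $a_j$. Moreover, $\lambda_l(E_i)\le e^{14}\mu_l(t)$ for all $t\in[a_j,d_j)$.

By Lemma 1, the sizes $p_j$ with windows $[a_j,d_j)$ satisfy (2) with capacities $23c_l$. By Fact 1, they can be scheduled on each link separately at that capacity. Integrating $\omega\mu_l/c_l$ against these schedules and summing over links yields

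$$P:=\sum_{j\text{ short}}\omega_jp_j\hat w_j\lesssim\Psi. \tag{14}$$

The costs (9) telescope, so hedging by short demands contributes $\lesssim\gamma P$ to $S$.

*Evictions of short demands.* Let $e_j(t)$ be the volume of $j$ that $x^*$ has sent by time $t$. While credits are being lowered on link $l$ at epoch $E$, the affected demands have total size above $12c_lh_E$. Their deadlines precede $t_E+6h_E$, so $x^*$ has at most $6c_lh_E$ of their volume left to send. They therefore satisfy

$$\sum p_j\le2\sum e_j(t_E).$$

Multiply this by $\omega(t_E)$, integrate over the lowering of credits, and sum over links and counted epochs. Each demand loses at most $\pi_j$ in credit. A short demand evicted by $t^*$ loses all of it at counted epochs. Using (13) for the long demands, we obtain

$$\sum_{\substack{j\text{ short,}\\\text{evicted by }t^*}}\omega_jp_j\pi_j\lesssim G+\int_{-\infty}^{t^*}\omega(t)\sum_{j\text{ waiting at }t}\pi_jx_j^*(t)\,dt.$$

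The rates $\sigma x_j^*(t)$, restricted to waiting demands, are admissible in Step 1. The last integral is thus at most

$$\frac1\sigma\int_{-\infty}^{t^*}\omega(t)\sum_j\pi_jx_j(t)\,dt,$$

where $x$ denotes the main-layer rates. Short demands contribute $\lesssim P/\sigma$ to this expression, because each receives at most $p_j$ and has $\pi_j\le\hat w_j$. Long demands contribute $\lesssim G$, by (12), the capacities $\sigma c_l$, and (10). Hence evictions of short demands contribute $\lesssim R^2(G+P/\sigma)$ to $S$.

Since $R^2/\sigma=\gamma$, the three estimates give $S\lesssim R^2G+\gamma P$. With (11) and (14), this gives $\Psi\lesssim R^2G+\gamma\Psi$. As $\Psi$ is finite, a small enough $\gamma$ lets us absorb the last term. ■

### 3) Every booking is delivered

Fix $\gamma$ as in Lemma 2. Take an epoch $E$, and let $h=h_E$ and $t^*=t_E+4h$, so that $D_E=[t^*-2h,t^*)$.

At most 14 epochs of scale at least $h$ lie in $(t^*-14h,t^*]$. By (7) and $e^{\beta z_l}\le R$, each multiplies $\Lambda(\cdot,h)$ by at most $1+2e^8R$. Between them, $\Lambda(\cdot,h)$ does not increase. Therefore

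$$b:=\frac{e^{-14}\Lambda(t^*-14h,h)}{2L}\qquad\text{satisfies}\qquad G\lesssim LR^{14}hb. \tag{15}$$

Throughout $[t^*-14h,t^*]$, the constant term in (3) and the epochs of scale at least $h$ and time at most $t^*-14h$ together contribute at least $b$ to each link price.

Fix $t\in D_E$ and a link $l$. At each scale at most $h$, exactly one epoch $F$ has $t\in D_F$, and it satisfies $t-4h_F<t_F\le t-2h_F$. Divide these epochs into three classes according to $\log_2h_F$ modulo 3. List one class as $F_1,F_2,\ldots$ by decreasing scale.

The price for $F_n$ is fixed at time $t_{F_n}-8h_{F_n}>t-12h_{F_n}\ge t^*-14h$. For $i<n$, this is later than $t_{F_i}\le t-16h_{F_n}$. Hence

$$\lambda_l(F_n)\ge u_n:=b+e^{-4}\sum_{i<n}\Delta_l(F_i),$$

and likewise $\mu_l(t)\ge u_n$ for every $n$. Using $1+\theta(v-1)\ge v^\theta$ with $\theta=e^{-4}$,

$$u_{n+1}\ge u_n\left(1+e^{-4}\big(e^{\beta z_l(F_n)}-1\big)\right)\ge u_n\exp\!\big(e^{-4}\beta z_l(F_n)\big).$$

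Choosing the class with the largest sum of $z_l$ gives

$$\mu_l(t)\ge b\exp\!\big(\beta Y_l(t,h)/(3e^4)\big).$$

Since $\omega\ge e^{-3}$ on $D_E$, Lemma 2, (15), and Markov's inequality imply

$$\big|\{t\in D_E:\max_lY_l(t,h)>K\}\big|\lesssim LR^{16}e^{-\beta K/(3e^4)}\,h.$$

Because $\beta=\Theta(\log\log L)$, some $K=O(\log L/\log\log L)$, depending only on $L$, makes this measure at most $h$. Every booking at $E$ then transmits for at least time $h$ within $D_E\subseteq I_j$, and is delivered in full.

Each demand is removed either because the main layer has carried it or because it has booked at least its full size. All deadlines are therefore met.

The main layer uses at most $\sigma c_l$. The fallback layer uses at most $Kc_l$, by the test in Step 5 for the largest scale that is transmitting. Since $\sigma=O(\sqrt{\log L})$, the total factor is $O(\log L/\log\log L)$. ■

## Appendix E: Proof of Theorem 4

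*Proof:* Causality and the capacity bound follow directly from the rules.

Put $\delta=\epsilon/H$. For $y\le y_0$ we have $\phi(y)+\delta=\delta e^{y/2}$. For $y\ge y_0$ we have $\phi'(y)=\epsilon^{-2}$ and $\phi(y)+\delta\ge2\epsilon^{-2}$. Hence, for all $y\ge0$,

$$\phi'(y+1)\le\phi(y)+\delta,\qquad(y-y_0)^+\le\epsilon^2\phi(y). \tag{16}$$

From now on, $y_l$ and $\Phi$ denote their final values. Let $U$ be the total utility of the admitted flows. The charges sum to $\Phi$, and no flow pays more than its utility, so $\Phi\le U$.

Let $x_s^*$ be a trajectory in an optimal selection, with density $\theta_s^*$. Since $x_s^*(t)\le c_l$ on its route and $\phi$ is convex, its charge on arrival was at most

$$\sum_{l\in L(s)}\int x_s^*(t)\int_0^{\theta_s^*}\phi'(y_l(t,\theta)+1)\,d\theta\,dt.$$

By (16) and the feasibility of the optimal selection, these bounds sum to at most $\Phi+\delta HU^*$. Every flow maximized utility minus charge, with rejection available. Therefore

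$$U-\Phi\ge U^*-\Phi-\epsilon U^*,\qquad\text{so}\qquad U\ge(1-\epsilon)U^*.$$

Suppose link $l$ interrupts some flow of density at least $\theta$ at time $t$. The flows preceding the first interrupted one have total nominal rate above $y_0c_l$, because no single rate exceeds $c_l$. Thus the flows of density at least $\theta$ that $l$ interrupts have total nominal rate at most $c_l(y_l(t,\theta)-y_0)^+$.

Integrate over $\theta$ and $t$, sum over links, and apply (16). With $\theta_s$ the density of admitted flow $s$, this gives

$$\sum_s\theta_s\cdot(\text{volume lost by }s)\le\epsilon^2\Phi\le\epsilon^2U.$$

A flow that is not $\epsilon$-served contributes more than $\epsilon$ times its utility to the left side. Such flows therefore have total utility at most $\epsilon U$. The rest have utility at least $(1-\epsilon)U\ge(1-\epsilon)^2U^*$. ■
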